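\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G_n}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}

\title{\bf One, Two, or Infinitely Many: Bartlett Identities and Error Accumulation in Simulation-based Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based inference for $n$ independent observations often learns the score of one observation and sums it over the sample, so a small training error can grow with $n$. Jiang, Wang and Yang showed that, in regular models, this growth is controlled by imposing the first two Bartlett identities. We determine exactly how many identities a learned log-likelihood needs in a real-analytic model, with no assumption on identifiability or Fisher information. The answer is one, two, or infinity. Regular models need one. Singular models need exactly two if the set of parameters that generate the true distribution is connected, however degenerate the singularity. The posterior error is then linear in the score error, uniformly in $n$. If this set is disconnected, no finite number of identities prevents entire modes from being erased. One nonlocal identity repairs this failure. We also give a debiasing step that controls the error in all three cases with $n^{1+a}$ simulated observations, for any $a>0$.
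\end{abstract}

\section{Introduction}

Mechanistic models in biology, ecology and economics usually take their parameters from the mechanism, without regard to what the data can resolve. Rates may enter only through a product, compartments may be interchangeable, and a component may be redundant. The posterior then has ridges, crossings or separate modes that persist as the sample grows. Many of these models have no tractable likelihood and are fitted by simulation-based inference (SBI).

For i.i.d.\ data, an economical form of SBI learns the contribution of one observation and adds the contributions up (Papamakarios et al., 2019; Geffner et al., 2023). The errors add up too. Jiang, Wang and Yang (2025) proposed to control them by training the score to obey two identities of likelihood theory: it should have mean zero, and its second moment should equal minus its expected derivative. These are the first two Bartlett identities. When they hold accurately, a score error that decays only logarithmically in $n$ is enough to recover the posterior.

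That guarantee assumes that the posterior contracts to a point at the parametric rate. The mRNA application in the same paper does not have this property. Three of its parameters are identified only through their sum, and the fitted posterior has two modes. This leaves the scope of the principle open. Do Bartlett identities stop error accumulation in such models? There is an identity of every order, and a posterior can be degenerate to any order, so one might expect worse singularities to require more identities.

In this paper we show that they do not. Let $F$ be the set of parameters that generate the true distribution. For real-analytic models, Theorem~\ref{thm:main} gives the following classification.
\begin{center}
\begin{tabular}{lc}
\hline
Model at the true parameter & Identities needed\\
\hline
$F$ is a point, Fisher information nonsingular & $1$\\
$F$ is connected, Fisher information singular & $2$\\
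$F$ is disconnected & $\infty$\\
\hline
\end{tabular}
\end{center}
Thus, whenever some finite number of Bartlett identities works, the pair chosen by Jiang et al.\ already works. Whether it works depends only on the connectedness of $F$.

The proof has two main components. First, the second identity prevents a learned log-likelihood from changing faster than the true one along any path. We integrate this bound along paths supplied by resolution of singularities, and then use a division argument to turn a small absolute error into a small error \emph{relative to the Kullback--Leibler divergence}. Second, when $F$ is disconnected, we build a learned log-likelihood that is shifted by a constant near one part of $F$, and we cancel the resulting defects in the identities order by order.

We draw three further conclusions. A two-point identity restores the guarantee for disconnected $F$. For connected $F$, Langevin diffusion with the learned score reaches the guaranteed accuracy in polynomial time, with no functional inequality assumed. Finally, debiasing the features of the score network gives a guarantee for every $F$ at nearly linear simulation cost.

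Section~\ref{sec:background} sets up the problem. Section~\ref{sec:method} explains the role of each structure, and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} classifies some standard models, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendix.

\section{Background and Preliminary Results}\label{sec:background}

We observe i.i.d.\ $X_1,\dots,X_n$ from $P_*=P_{\theta^*}$. The family $\{P_\theta:\theta\in\Theta\}$ has positive densities $p_\theta$ with respect to a measure $\nu$. The set $\Theta\subset\R^d$ is a compact convex polytope with $\theta^*$ in its interior. The prior $\Pi$ has a smooth positive density $\pi$ on $\Theta$. Write
\[
\ell_\theta=\log\frac{p_\theta}{p_{\theta^*}},\qquad s=\nabla\ell,\qquad K(\theta)=-\E_*\ell_\theta,\qquad F=\{\theta\in\Theta:K(\theta)=0\}.
\]
Derivatives are taken in $\theta$. We call $F$ the \emph{identified set}, and denote the Fisher information by $I(\theta)=\E_\theta[ss^T]$.

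A \emph{surrogate} is a learned single-observation log-likelihood $\wh\ell_\theta(x)$, with score $\wh s=\nabla\wh\ell$. It need not be normalized in $x$. The exact and approximate posteriors are
\[
\pi_n\propto\pi e^{L},\quad L(\theta)=\sum_{i=1}^n\ell_\theta(X_i),
\qquad\qquad
\wh\pi_n\propto\pi e^{\wh L},\quad \wh L(\theta)=\sum_{i=1}^n\wh\ell_\theta(X_i).
\]
The surrogate is trained independently of the observations, and we treat it as fixed.

\subsection{Limits of existing guarantees}

Perturbation bounds for posteriors, such as those of Stuart and Teckentrup (2018), need no identifiability. They involve the error in the full log-likelihood, however, and this grows with $n$. The bounds that avoid this growth assume regularity. Jiang et al.\ (2025) assume parametric contraction to $\theta^*$ and a log-Sobolev inequality at scale $n^{-1/2}$. Their frequentist sequel (Jiang et al., 2026) assumes positive definite Fisher information. Singular learning theory (Watanabe, 2009) describes posteriors without these assumptions, but for a known likelihood. Appendix~\ref{app:related} reviews further work.

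\subsection{Bartlett identities}

A likelihood ratio has mean one:
\begin{equation}\label{eq:twopoint}
\E_\theta\exp(\ell_{\theta'}-\ell_\theta)=1 .
\end{equation}
Differentiating in $\theta'$ at $\theta'=\theta$ gives the Bartlett identities (Bartlett, 1953; Mykland, 1994). For a surrogate and a multi-index $\alpha$, define
\[
\beta_\alpha(\theta)=\E_\theta\big[e^{-\wh\ell_\theta}\,\partial^\alpha e^{\wh\ell_\theta}\big],
\qquad
\eta_k=\max_{1\le|\alpha|\le k}\ \sup_{\theta\in\Theta}\big(|\beta_\alpha(\theta)|+|\nabla\beta_\alpha(\theta)|\big).
\]
The surrogate satisfies the first $k$ identities exactly when its \emph{defect} $\eta_k$ is zero. The first two are the mean-zero and curvature structures of Jiang et al.\ (2025):
\[
\E_\theta\wh s=0,\qquad \E_\theta\big[\nabla\wh s+\wh s\,\wh s^{\,T}\big]=0 .
\]
Each $\beta_\alpha$ can be estimated by simulation, without knowledge of the likelihood.

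\section{Structured Scores beyond Regular Models}\label{sec:method}

\subsection{Curvature structure and ridges}\label{sec:ridge}

Let $X=(Y,Z)\sim N((\theta_1,0),I_2)$, with a uniform prior on $[-1,1]^2$. The posterior of $\theta_2$ is uniform for every $n$. The surrogate $\wh\ell=\ell+\eps Z\theta_2$ has score error $\eps$ and satisfies the first identity exactly. Yet it multiplies the posterior by $\exp(\eps\sqrt n\,G\theta_2)$, where $G$ is standard normal. The approximate posterior therefore collapses onto an endpoint, for a parameter about which the data say nothing.

The second identity excludes this surrogate. Differentiating the first identity and subtracting it from the second gives $\E_\theta[\wh s\,\wh s^{\,T}]=\E_\theta[\wh s\,s^T]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:godambe}
\E_\theta(v\cdot\wh s)^2\le\E_\theta(v\cdot s)^2\qquad\text{for all }v\in\R^d .
\end{equation}
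This inequality is classical for estimating functions (Godambe, 1960; Lindsay, 1982). It implies that $\wh\ell$ is constant along every smooth path in $F$.

\subsection{Two-point structure and separate modes}\label{sec:modes}

Now let $(Y,Z)\sim N((\theta^2,0),I_2)$, with a uniform prior on $[-2,2]$ and $\theta^*=1$. The exact posterior gives equal mass to the modes near $1$ and $-1$. Let $\phi$ be $\eps$ times a smooth bump supported in $(0,1)$, and put
\[
\wh s=2\theta\cos\phi(\theta)\,\big\{(Y-\theta^2)\cos\phi(\theta)+Z\sin\phi(\theta)\big\}.
\]
This score has error $O(\eps)$ and equals the true score near both modes. It satisfies both identities exactly, because $\E_\theta\wh s=0$ and $\E_\theta\wh s^{\,2}=\E_\theta[\wh s\,s]=4\theta^2\cos^2\phi$. Nevertheless,
\[
\E_*\big[\wh L(1)-\wh L(-1)\big]=-n\int_0^12\theta(1-\theta^2)\sin^2\phi(\theta)\,d\theta\asymp-n\eps^2 ,
\]
with fluctuations of order $\sqrt n\,\eps$. The mode at the true parameter disappears as $n$ grows.

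To compare separate modes, we return to \eqref{eq:twopoint} and define the \emph{two-point defect}
\[
\eta_*=\sup_{\theta,\theta'\in F}\big|\E_\theta\exp(\wh\ell_{\theta'}-\wh\ell_\theta)-1\big| .
\]
It is at most the same supremum over $\Theta^2$, so it can be controlled without knowing $F$.

\subsection{Debiasing the features}

One can also build the required structure into the estimator. Suppose the score network has the form
\begin{equation}\label{eq:features}
\wh s(\theta,x)=W(\theta)T(x)+w(\theta),
\end{equation}
with smooth $W,w$ and bounded features $T(x)\in\R^J$. Here $\wh s$ need not be a gradient or satisfy any identity. Jiang et al.\ (2025) debias by regressing the output of the network on $\theta$. Algorithm~\ref{alg} regresses the features instead. It is a synthetic likelihood (Wood, 2010) with moments taken from a score, as in Gallant and Tauchen (1996).

\begin{algorithm}[ht]
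\caption{Feature debiasing}\label{alg}
\textbf{Input:} features $T$, observations $X_1,\dots,X_n$, simulation budget $N$, degree $p$.
\begin{enumerate}
\item \textbf{Design.} Set $M=\lceil N^{1/(2p+2d)}\rceil$. Triangulate $\Theta$ into $O(M^d)$ simplices of diameter $O(1/M)$. Divide $N$ single-observation simulations equally among their Lagrange nodes of degree $p$.
\item \textbf{Mean regression.} Let $\wh\mu(\theta)$ be the piecewise polynomial interpolant of the averages of $T$ at the nodes.
\item \textbf{Observed moments.} Compute the mean $\bar T$ and the empirical covariance $\wh\Sigma$ of $T(X_1),\dots,T(X_n)$.
\end{enumerate}
\textbf{Return} $\wt\pi_n(\theta)\propto\pi(\theta)\exp\{-\frac n2(\bar T-\wh\mu(\theta))^T\wh\Sigma^{-1}(\bar T-\wh\mu(\theta))\}$, or the prior if this is undefined.
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

Let $\bar P$ be the measure with density $\sup_\theta p_\theta$, and let $\|\cdot\|_q$ be the norm of $L^q(\bar P)$. For a function $f(\theta,x)$, put
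\[
\|f\|_{m,q}=\Big\|\max_{|\alpha|\le m}\sup_{\theta\in\Theta}|\partial^\alpha f(\theta,\cdot)|\Big\|_q .
\]
Call $f$ \emph{admissible} if it is $C^\infty$ in $\theta$ and $\|f\|_{m,q}<\infty$ for all finite $m$ and $q$. No smoothness in $x$ is involved. Surrogates are required to be admissible, and their \emph{score error} is
\[
\eps_m=\|\wh s-s\|_{m,4}.
\]
The following two assumptions are in force throughout.

\begin{assumption}[Smoothness and moments]\label{ass:smooth}
The measure $\bar P$ is finite and $\ell$ is admissible.
\end{assumption}

\begin{assumption}[Analytic divergence]\label{ass:analytic}
$K$ is not identically zero, and $cK_0\le K\le CK_0$ on $\Theta$ for constants $c,C>0$ and a function $K_0$ that is real analytic on a neighborhood of $\Theta$.
\end{assumption}

For the lower bounds we let each observation carry an \emph{ancillary coordinate}: $X=(Y,Z)$, where $Z\sim N(0,I_d)$ is independent of $Y$ under every $P_\theta$. Appending $Z$ changes neither the posterior nor the assumptions. It amounts to allowing randomized surrogates. It removes degenerate cases such as binary data, where two identities force $\wh s(\theta,\cdot)$ to equal $s(\theta,\cdot)$ or $0$. The upper bounds hold with or without it.

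\begin{definition}\label{def}
The first $k$ identities \emph{stop error accumulation} if there are constants $m,C,M$ such that, for every $n$ and every surrogate,
\[
\E_*\TV(\wh\pi_n,\pi_n)\le C\big(\eps_m+n^M\eta_k^{1/M}\big).
\]
The \emph{Bartlett number} of the model at $\theta^*$ is the least such $k\ge1$, or $\infty$ if there is none.
\end{definition}

The definition allows any polynomial accuracy to be demanded of the identities. It requires only that the score error is not amplified by $n$.

\begin{theorem}[Classification]\label{thm:main}
For a model with an ancillary coordinate, the Bartlett number is
\[
\begin{cases}
1&\text{if $F=\{\theta^*\}$ and $I(\theta^*)$ is nonsingular},\\
2&\text{if $F$ is connected and $I(\theta^*)$ is singular},\\
\infty&\text{if $F$ is disconnected}.
\end{cases}
\]
\end{theorem}

The cases are exhaustive, since a nonsingular $I(\theta^*)$ makes $\theta^*$ isolated in $F$. The classification follows from the next two theorems.

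\begin{theorem}[Posterior error uniform in the sample size]\label{thm:upper}
There is $\gamma>0$ such that, for every $a\in(0,1)$, there are $m$ and $C$ for which the following hold for all $n$ and all surrogates.
\begin{enumerate}
\item[(i)] If $F=\{\theta^*\}$ and $I(\theta^*)$ is nonsingular, then $\E_*\TV(\wh\pi_n,\pi_n)\le C(\eps_m+\sqrt n\,\eta_1)$.
\item[(ii)] If $F$ is connected, then, with $\eta=\eta_2$,
\begin{equation}\label{eq:upper}
\E_*\TV(\wh\pi_n,\pi_n)\le C\big\{\eps_m+(n\eta^{1-a})^\gamma\big\}.
\end{equation}
\item[(iii)] For arbitrary $F$, \eqref{eq:upper} holds with $\eta=\eta_2+\eta_*$.
\end{enumerate}
\end{theorem}

Part (i) is elementary and is included to complete the classification. In parts (ii) and (iii), the set $F$ may have crossings and cusps and may meet the boundary of $\Theta$. The posterior need not be close to any Gaussian distribution.

\begin{theorem}[Failure of the identities]\label{thm:lower}
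Suppose the model has an ancillary coordinate.
\begin{enumerate}
\item[(i)] Let $I(\theta^*)$ be singular and $0<b<1/(4d)$. There is a sequence of surrogates with $\eta_1=0$ and $\eps_m=O(n^{-b})$ for every $m$, such that $\E_*\TV(\wh\pi_n,\pi_n)\to1$.
\item[(ii)] Let $F$ be disconnected, and fix $k\ge1$, $M>0$ and $0<b<1$. There is a sequence of surrogates with
\[
\eta_k=O(n^{-M}),\qquad \|\wh s-s\|_{m,q}^q=O(n^{-b})\ \text{ for all }m,q,
\]
such that $\liminf_n\E_*\TV(\wh\pi_n,\pi_n)\ge1/2$.
\end{enumerate}
\end{theorem}

Taking $q=2$ in (ii), the posterior can be wrong even when the score-matching loss is nearly as small as $1/n$. This is so for any fixed number of identities, imposed to any polynomial accuracy.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper}(i) and (ii) show that one and two identities suffice in the respective cases. In (ii), take $a=1/2$ and $M\ge\max(\gamma,2/\gamma)$ in Definition~\ref{def}; the required bound is trivial when $\eta_2>1$. Theorem~\ref{thm:lower}(i) excludes $k=1$ in the second case. In the third case, any proposed constants $k,m,C,M$ are contradicted by Theorem~\ref{thm:lower}(ii), applied with a defect exponent larger than $M^2$.
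\end{proof}

\begin{remark}[The two error terms]
The bound \eqref{eq:upper} vanishes if $\eps_m\to0$ at any rate and $\eta=O(n^{-1-c})$ for some $c>0$, provided $a$ is chosen small. The exponent $1$ cannot be lowered. In the model of Section~\ref{sec:ridge}, the surrogate $\ell+\theta_2/n$ has $\eta_2=1/n$ and multiplies the posterior by $e^{\theta_2}$.

The norm $\eps_m$ includes derivatives in $\theta$. It tends to zero whenever the usual loss $\int\E_\theta|\wh s-s|^2\,d\Pi$ does and $\|\wh s\|_{m+1,8}$ stays bounded. Indeed, uniform integrability then gives convergence in $L^4(d\theta\otimes\bar P)$, and $\|f\|_{C^m}\le t\|f\|_{C^{m+1}}+C_t\|f\|_{L^4(\Theta)}$ for every $t>0$.
\end{remark}

Connectedness also controls the sampler. Let $\theta_t$ solve
\[
d\theta_t=\Big(\nabla\log\pi(\theta_t)+\sum_{i=1}^n\wh s(\theta_t,X_i)\Big)dt+\sqrt2\,dW_t
\]
with normal reflection at $\partial\Theta$, and let $\wh\pi_n^t$ be its law given the data.

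\begin{theorem}[Langevin diffusion]\label{thm:langevin}
Let $F$ be connected and fix $b>0$. Suppose $\wh\pi_n^0$ has density at most $n^b$ and is supported in $\{nK\le b\log n\}$. With $a,m,\gamma$ as in Theorem~\ref{thm:upper}, there are $C,M$ such that, for all $n\ge2$ and $t\ge n^M$,
\[
\E_*\TV(\wh\pi_n^t,\pi_n)\le C\big\{\eps_m+(n\eta_2^{1-a})^\gamma+1/\log n\big\}.
\]
\end{theorem}

The last result replaces the defects by an explicit simulation budget.

\begin{theorem}[Feature debiasing]\label{thm:features}
Let $\wh s$ have the form \eqref{eq:features}, with $\Sigma=\mathrm{Cov}_*(T)$ invertible. Let $\Lambda\ge1$ be a bound on $\sup_x|\Sigma^{-1/2}(T(x)-\E_*T)|$. For every $a>0$ there are $p,m,C$, independent of $\wh s$, $J$, $\Lambda$, $n$ and $N$, such that for arbitrary $F$,
\[
\E\,\TV(\wt\pi_n,\pi_n)\le C\|\wh s-s\|_{m,4}+C\Lambda^7\big(n^{-1/2}+n^{1/2}N^{-1/2+a}\big).
\]
The expectation is over the observations and the $N$ simulations.
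\end{theorem}

A network trained once to accuracy $\eps$ can therefore be reused as $n$ grows. For any $c>0$, a further $N=n^{1+c}$ simulated observations give posterior error $C\eps+o(1)$, including the weights of the modes. The exponent of $n$ does not depend on the dimension of the data or on the singularity. An order of $n$ simulations is needed already for $N(\theta+\theta_0,1)$ with an unknown offset $\theta_0$, since $N$ simulations locate the offset only to within $N^{-1/2}$.

\section{Examples}\label{sec:examples}

\subsection{Gaussian location mixtures}

Consider $J$ unit-variance components, with means in a box and weights in the closed simplex. Let the truth have $J_0\le J$ distinct means, all in the interior of the box. Derivatives of $\ell$ are $O(e^{C|x|})$ and $\bar P$ has Gaussian tails, so Assumption~\ref{ass:smooth} holds. Moreover, $K$ is comparable to the sum of squared differences between the first $2J-1$ moment tensors of the two mixing distributions (Doss et al., 2023). This sum is a polynomial in $\theta$, so Assumption~\ref{ass:analytic} holds.

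If $J=J_0\ge2$, then $F$ consists of $J!$ points and the Bartlett number is $\infty$. If $J>J_0$, then $F$ is connected. To see this, first shift weight between coincident components until each true mean is carried by one component. A component of weight zero can then move to any true mean and take over its weight, which frees the previous carrier. These moves connect all assignments. So adding one redundant component lowers the Bartlett number from $\infty$ to $2$.

\subsection{Nonlinear regression}

Let the response be $f_\theta(u)$ plus standard Gaussian noise, where the observed covariate $u$ has compact support and $f$ is jointly analytic. Then $K=\frac12\E|f_\theta-f_{\theta^*}|^2$, and both assumptions hold if $K\not\equiv0$. Take $\Theta$ to be a cube centered at the origin.

For a deep linear network with at least two layers and true function zero, $F$ is star-shaped. The Bartlett number is $2$ at every depth, although the order of vanishing of $K$ at the origin grows with the depth. For $f_\theta(u)=\theta_1\theta_2u$ with a nonzero true product, $F$ consists of two branches of a hyperbola, and the Bartlett number is $\infty$.

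\section{Discussion}\label{sec:discussion}

The results assign a role to each structure. The mean-zero identity suffices at an isolated regular point. The curvature identity extends the guarantee across a connected identified set. Separate modes require nonlocal information, and penalizing third or fourth identities cannot supply it. Jiang et al.\ (2025) observed an asymmetry between two modes in their mRNA analysis and suggested misspecification as a cause. Section~\ref{sec:modes} shows that such an asymmetry can also arise in a correctly specified model with both identities exact. We do not know which explanation applies to their data.

There are three limitations. First, the constants depend on the model and on $\theta^*$, and resolution of singularities does not make them explicit. We claim no uniformity as $\theta^*$ approaches a more singular point. Second, Theorems~\ref{thm:upper} and~\ref{thm:langevin} require the learned score to be a gradient, as it is when the network outputs a scalar log-likelihood. Unconstrained vector-valued networks, as used by Jiang et al., inherit the lower bounds, and those of the form \eqref{eq:features} are covered by Theorem~\ref{thm:features}. Their uncorrected Langevin dynamics in singular models remains open. Third, Theorem~\ref{thm:langevin} is in continuous time, and Theorem~\ref{thm:features} does not address the cost of sampling from $\wt\pi_n$.

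\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Atiyah, M. F. (1970). Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.} 23.
\item Bartlett, M. S. (1953). Approximate confidence intervals. \emph{Biometrika} 40.
\item Bebendorf, M. (2003). A note on the Poincar\'e inequality for convex domains. \emph{Z. Anal. Anwend.} 22.
\item Brehmer, J., Cranmer, K., Louppe, G. and Pavez, J. (2018). A guide to constraining effective field theories with machine learning. \emph{Phys. Rev. D} 98.
\item Chen, X., Christensen, T. M. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. \emph{Econometrica} 86.
\item Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51.
\item Frazier, D. T., Kelly, R., Drovandi, C. and Warne, D. J. (2024). The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.
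\item Gallant, A. R. and Tauchen, G. (1996). Which moments to match? \emph{Econometric Theory} 12.
\item Geffner, T., Papamakarios, G. and Mnih, A. (2023). Compositional score modeling for simulation-based inference. \emph{ICML}.
\item Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. \emph{Ann. Math. Statist.} 31.
\item Gong, Y., He, N. and Shen, Z. (2025). Poincar\'e inequality for local log-Polyak--\L ojasiewicz measures. arXiv:2501.00429.
\item Gromov, M. (1986). \emph{Partial Differential Relations}. Springer.
\item Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.} 79.
\item Holley, R., Kusuoka, S. and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83.
\item Jiang, H., Wang, Y. and Yang, Y. (2025). Simulation-based inference via Langevin dynamics with score matching. arXiv:2509.03853.
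\item Jiang, H., Wang, Y. and Yang, Y. (2026). Likelihood-free inference via structured score matching. arXiv:2603.29054.
\item Li, R. and Tang, R. (2026). Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031.
\item Lindsay, B. (1982). Conditional score functions: some optimality results. \emph{Biometrika} 69.
\item Moitra, A. and Risteski, A. (2020). Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576.
\item Mykland, P. A. (1994). Bartlett type identities for martingales. \emph{Ann. Statist.} 22.
\item Nash, J. (1956). The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63.
\item Papamakarios, G., Sterratt, D. and Murray, I. (2019). Sequential neural likelihood. \emph{AISTATS}.
\item R\"ockner, M. and Wang, F.-Y. (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185.
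\item Stuart, A. M. and Teckentrup, A. L. (2018). Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. \emph{Math. Comp.} 87.
\item Sun, S., Fang, L. and Nicholls, G. K. (2026). Sample-size extrapolation in simulation-based inference via statistical scaling. arXiv:2610.16820.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Wieck-Sosa, M. and Shalizi, C. R. (2026). Compressed simulation-based inference. arXiv:2611.21286.
\item Wood, S. N. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. \emph{Nature} 466.
\end{list}}

\appendix
\section*{Appendix}
Appendix~\ref{app:related} discusses related work and the origin of our tools. Appendix~\ref{app:proofs} contains the proofs.

\section{Review of Related Work}\label{app:related}

\paragraph{Theory for neural SBI.}
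The idea of using Bartlett identities to control summed score errors is due to Jiang et al.\ (2025, 2026). Frazier et al.\ (2024) prove concentration and Bernstein--von Mises results for neural posteriors based on summaries. Li and Tang (2026) analyze learned summaries in exponential families and in the Bernstein--von Mises regime. Wieck-Sosa and Shalizi (2026) use random features whose mean map is injective in analytic models. Sun et al.\ (2026) use ridges and persistent bimodality as numerical tests of extrapolation in the sample size. Identity \eqref{eq:twopoint} has been used to calibrate learned likelihood ratios (Brehmer et al., 2018). We know of no earlier result that relates the Bartlett identities to the topology of the identified set.

\paragraph{Singular and partially identified models.}
The factorization of the log-likelihood in resolved coordinates, Lemma~\ref{lem:true}(a)--(b) below, is Watanabe's standard form (Watanabe, 2009). We reprove it because our assumptions differ. Chen et al.\ (2018) study likelihood and moment-based quasi-posteriors under partial identification, for known criterion functions.

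\paragraph{Tools.}
The correction scheme in Theorem~\ref{thm:lower}(ii) follows the idea of Nash (1956) and Gromov (1986) of inverting a linearized differential constraint algebraically. Polynomial mixing in the absence of energy barriers goes back to Holley et al.\ (1989); see Moitra and Risteski (2020) and Gong et al.\ (2025) for manifolds of minimizers. Theorem~\ref{thm:langevin} applies this principle to the learned random potential, through a weak Poincar\'e inequality (R\"ockner and Wang, 2001).

\section{Proofs}\label{app:proofs}

Constants in $\lesssim$ and $\asymp$ may depend on the model, $\theta^*$, the prior and fixed exponents. In the upper bounds they never depend on $n$ or the surrogate. We write
\[
Q=[0,1]^d,\qquad \rho(\theta)=\sqrt{nK(\theta)},\qquad V(t)=\Pi(K\le t),\qquad \G f=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-\E_*f\big).
\]
The norm of $L^2(P)$ is $\|\cdot\|_P$, and $\|\cdot\|_{L^q}$ is the norm of a random variable. The measures $\bar P$ and $P_\theta$ have the same null sets. By dominated convergence, an admissible function is a smooth map into each $L^q(\bar P)$, and its expectation under $P_\theta$ may be differentiated under the integral. In particular, $K$ is smooth and Lipschitz.

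\subsection{Auxiliary lemmas}

We use resolution of singularities in the following form (Hironaka, 1964; Atiyah, 1970; Watanabe, 2009, Theorem 2.3). Let $A\not\equiv0$ be real analytic near a point of $\R^d$. There are a neighborhood $O$ of that point, a $d$-dimensional analytic manifold $\mathcal M$, and a proper analytic map $g:\mathcal M\to O$ that is an isomorphism over $O\setminus\{A=0\}$. Each point of $\mathcal M$ is the center of coordinates in which $A\circ g$ and $\det Dg$ are monomials times nonvanishing analytic functions.

\begin{lemma}[Charts]\label{lem:charts}
There are finitely many analytic maps $g:Q\to\Theta$, injective on the open cube, whose images cover $\Theta$. Each has multi-indices $\kappa,h$ such that
\[
K(g(u))\asymp u^{2\kappa},\qquad|\det Dg(u)|\asymp u^h .
\]
Moreover:
\begin{enumerate}
\item[(a)] If $F$ is connected, any two of its points are joined within $F$ by a piecewise smooth path of length $\lesssim1$.
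\item[(b)] There is $d_0$ such that $V(t)\gtrsim t^d$ and $V(Rt)\lesssim R^{d_0}V(t)$ for $0<t\le1\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Resolve the product $A$ of $K_0$ and the affine functions that define the facets of $\Theta$. Each factor of a monomial times a unit has the same form. So each affine function has constant sign on each open coordinate orthant. By compactness and properness, the images of finitely many closed orthant boxes cover $\Theta\setminus\{A=0\}$. Keep the boxes that map into $\Theta$. The union of their images is closed and contains the dense set $\Theta\setminus\{A=0\}$, so it equals $\Theta$. Rescale the boxes to $Q$, and substitute $u_i^2$ for $u_i$ to make the exponents even.

(a) $F$ is the union of the images of the faces $\{u_i=0\}$ with $\kappa_i>0$. These are finitely many compact sets, and within each any two points are joined by a smooth path of bounded length. If $F$ is connected, so is their intersection graph.

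(b) The first bound holds because $K$ is Lipschitz and $K(\theta^*)=0$. Put $V_g(t)=\int_Q1\{u^{2\kappa}\le t\}u^h\,du$. Then $V(t)\lesssim\sum_gV_g(Ct)$ and $V_g(t/C)\lesssim V(t)$. If some $\kappa_i>0$, shrinking $u_i$ by the factor $R^{-1/(2\kappa_i)}$ gives $V_g(Rt)\le R^{(h_i+1)/(2\kappa_i)}V_g(t)$. If $\kappa=0$, then $V_g(Rt)\le(Rt)^d\lesssim R^dV(t)$. Summing over the charts proves the second bound.
\end{proof}

In a chart, write $\Phi(u)=u^\kappa$, so that $\Phi\asymp\sqrt K$. Let $r\ge1$ be the largest $\kappa_i$ over all charts. Taylor's formula in each variable gives, for smooth $f$ on $Q$,
\begin{equation}\label{eq:taylor}
f(u)=\sum_{0\le j\le\kappa}u^j\,R_jf(u),\qquad R_j=\prod_{i=1}^dR_{i,j_i}.
\end{equation}
Here $R_{i,l}f=\partial_i^lf|_{u_i=0}/l!$ for $l<\kappa_i$. The operator $R_{i,\kappa_i}$ is the identity if $\kappa_i=0$, and otherwise
\[
R_{i,\kappa_i}f(u)=\int_0^1\frac{(1-t)^{\kappa_i-1}}{(\kappa_i-1)!}\,(\partial_i^{\kappa_i}f)(u_1,\dots,tu_i,\dots,u_d)\,dt .
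\]
Operators in different variables commute, and $\|R_jf\|_{C^l}\lesssim\|f\|_{C^{l+|\kappa|}}$. The next lemma says that if $f$ is nearly dominated by $\Phi$, then all terms of \eqref{eq:taylor} other than $\Phi R_\kappa f$ are small.

\begin{lemma}[Approximate division]\label{lem:division}
Fix $\kappa$ and $a\in(0,1)$. There is $m$ with the following property. Let $f$ be a smooth map from $Q$ to a Hilbert space, with $\|f\|_{C^m}\lesssim1$ and $\|f(u)\|\lesssim u^\kappa+\delta$ for some $\delta\in[0,1]$. For $j\le\kappa$ with $j\ne\kappa$, put $\lambda_j=\min_{i:\kappa_i>0}j_i/\kappa_i<1$. Then
\[
u^j\le(u^\kappa)^{\lambda_j},\qquad\|R_jf\|_{C^d}\lesssim\delta^{(1-a)(1-\lambda_j)} .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $j\ge\lambda_j\kappa$ coordinatewise. For the second, assume $\delta>0$; the case $\delta=0$ follows by taking a limit. Choose $i$ attaining the minimum and fix the other variables. The Taylor polynomial of $f$ in $u_i$ of degree $\kappa_i-1$ differs from $f$ by $O(u_i^{\kappa_i})$. Hence it is $O(\delta)$ on $[0,\delta^{1/\kappa_i}]$. Rescale this interval to $[0,1]$ and use equivalence of norms on polynomials. This shows that $\phi=R_{i,j_i}f$ satisfies $\|\phi\|_{C^0}\lesssim\delta^{1-\lambda_j}$.

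Also $\|\phi\|_{C^{m'}}\lesssim1$ with $m'=m-|\kappa|$. Put $l=d+|\kappa|$ and choose $m$ so that $l/m'\le a$. The interpolation inequality $\|\phi\|_{C^l}\lesssim\|\phi\|_{C^0}^{1-l/m'}\|\phi\|_{C^{m'}}^{l/m'}$, applied to inner products with unit vectors, gives $\|\phi\|_{C^l}\lesssim\delta^{(1-a)(1-\lambda_j)}$. Applying the remaining factors of $R_j$ finishes the proof.
\end{proof}

We also need a maximal inequality. For $q\ge2$ and admissible $f(u,x)$ on $Q$,
\begin{equation}\label{eq:maximal}
\Big\|\sup_{u\in Q}|\G f(u,\cdot)|\Big\|_{L^q}\lesssim\|f\|_{C^d(Q;L^q(P_*))}.
\end{equation}
This follows from $\sup_Q|\phi|\le\sum_{\alpha\in\{0,1\}^d}\int_Q|\partial^\alpha\phi|$ and the Minkowski and Marcinkiewicz--Zygmund inequalities.

\begin{lemma}[The true likelihood]\label{lem:true}\leavevmode
\begin{enumerate}
\item[(a)] In each chart, $\ell\circ g=\Phi\,\xi$ almost surely, where $\xi=R_\kappa(\ell\circ g)$ is admissible. Hence $\|\ell_\theta\|_q\lesssim\sqrt{K(\theta)}$ for each $q$.
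\item[(b)] There is a random variable $B\ge1$, with each moment bounded uniformly in $n$, such that $|L+\rho^2|\le B\rho$ on $\Theta$.
\item[(c)] For every function $f(x)$ for which the right sides are finite,
\begin{align}
|\E_\theta f-\E_*f|&\lesssim\sqrt{K(\theta)}\,\big(\|f\|_{P_\theta}+\|f\|_{P_*}\big),\label{eq:shift}\\
\|f\|_{P_*}&\lesssim\|f\|_{P_\theta}+\sqrt{K(\theta)}\,\|f\|_4 .\label{eq:norms}
\end{align}
\item[(d)] Each $\theta$ is joined to a point of $F$ by a piecewise smooth path $\sigma$ of length $\lesssim1$ with
\[
\sup_tK(\sigma(t))\lesssim K(\theta),\qquad\int\Big\|\frac d{dt}\ell_{\sigma(t)}\Big\|_2\,dt\lesssim\sqrt{K(\theta)} .
\]
If $F$ is connected, the point of $F$ can be taken to be $\theta^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $K=\E_*(e^\ell-1-\ell)\gtrsim\E_*\min(\ell^2,1)$. Fix $i$ and the variables other than $u_i$. Suppose that $l<\kappa_i$ is the least order for which $R_{i,l}(\ell\circ g)$ is not almost surely zero. Fatou's lemma gives $\liminf_{u_i\to0}u_i^{-2l}K(g(u))>0$, which contradicts $K\circ g\lesssim u_i^{2\kappa_i}$. So all these coefficients vanish almost surely. By continuity, one null set serves for all $u$. Now apply \eqref{eq:taylor}.

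(b) In a chart, $L+\rho^2=\sqrt n\,\Phi\,\G\xi$. Apply \eqref{eq:maximal}.

(c) The bound $|p_\theta-p_{\theta^*}|\le|\ell_\theta|(p_\theta+p_{\theta^*})$, Cauchy--Schwarz and (a) give \eqref{eq:shift}. Splitting according to whether $|\ell_\theta|\le1$ gives $p_{\theta^*}\le e\,p_\theta+\ell_\theta^2p_{\theta^*}$. Thus $\|f\|_{P_*}^2\le e\|f\|_{P_\theta}^2+\|\ell_\theta\|_4^2\|f\|_4^2$, which gives \eqref{eq:norms}.

(d) Let $\theta=g(u)$. If $\kappa=0$, then $K(\theta)\asymp1$ and the segment to $\theta^*$ works. Otherwise choose $i$ with $\kappa_i>0$. Let $u(t)$ be $u$ with $u_i$ replaced by $tu_i$, and set $\sigma(t)=g(u(t))$ for $t\in[0,1]$. Then $\sigma(0)\in F$ and $\ell_{\sigma(t)}=t^{\kappa_i}\Phi(u)\,\xi(u(t))$, so both bounds hold. If $F$ is connected, append a path from Lemma~\ref{lem:charts}(a). Along it $K=0$ and $\ell=0$ in $L^2(\bar P)$.
\end{proof}

\begin{lemma}[Comparison of posteriors]\label{lem:compare}
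Fix $c>0$. Let $H\ge1$, and let $L_0,L_1$ be bounded measurable functions with
\[
L_i\le H^2-c\rho^2\ \text{ on }\Theta,\qquad L_i\ge-H^2\ \text{ on }\{\rho\le1\}.
\]
For $t\in[0,1]$, let $\Pi_t$ be the probability measure proportional to $e^{(1-t)L_0+tL_1}\,d\Pi$. Then, for each $q\ge1$,
\[
\frac{d\Pi_t}{d\Pi}\le\frac{e^{2H^2-c\rho^2}}{V(1/n)},\qquad\int\rho^q\,d\Pi_t\lesssim H^q,\qquad\TV(\Pi_0,\Pi_1)\le\sup_t\int|L_1-L_0|\,d\Pi_t .
\]
\end{lemma}

\begin{proof}
The normalizing constant is at least $e^{-H^2}V(1/n)$, which gives the first bound. By Lemma~\ref{lem:charts}(b),
\[
\int e^{-c\rho^2/2}\,d\Pi\le\sum_{l\ge1}e^{-c(l-1)/2}V(l/n)\lesssim V(1/n).
\]
Hence $\Pi_t(\rho>R)\lesssim e^{2H^2-cR^2/2}$, which gives the second bound. The third follows from $\frac d{dt}\Pi_t(S)=\int(1_S-\Pi_t(S))(L_1-L_0)\,d\Pi_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Subtracting a function of $x$ from $\wh\ell$ changes neither the posterior nor the errors and defects. So assume $\wh\ell_{\theta^*}=0$. Put $f=\wh\ell-\ell$. Since $\Theta$ is convex, $\|f\|_{m,4}\lesssim\eps_m$. We may assume $\eps_m\le1$.

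\begin{lemma}[Domination]\label{lem:domination}
In the setting of Theorem~\ref{thm:upper}(ii) or (iii), for all $\theta$,
\[
\|f_\theta\|_{P_*}\lesssim\sqrt{K(\theta)}+\sqrt\eta,\qquad|\E_*f_\theta|\lesssim K(\theta)+\eta .
\]
\end{lemma}

\begin{proof}
Both bounds hold for $\ell$, so it is enough to prove them for $\wh\ell$. For $v\in\R^d$, write $\wh s_v=v\cdot\wh s(\theta,\cdot)$ and $s_v=v\cdot s(\theta,\cdot)$. We have
\[
\partial_v\E_\theta\wh s_v=\E_\theta[\partial_v\wh s_v]+\E_\theta[\wh s_vs_v].
\]
The left side and $\E_\theta[\partial_v\wh s_v+\wh s_v^{\,2}]$ are both $O(\eta|v|^2)$. Hence $\E_\theta\wh s_v^{\,2}\le\E_\theta[\wh s_vs_v]+C\eta|v|^2$. This gives an approximate form of \eqref{eq:godambe}:
\[
\|\wh s_v\|_{P_\theta}\le\|s_v\|_{P_\theta}+C\sqrt\eta\,|v| .
\]
Since $\eps_m\le1$, we have $\|\wh s_v\|_4\lesssim|v|$. Applying \eqref{eq:norms}, and then \eqref{eq:shift} with $|\E_\theta\wh s_v|\lesssim\eta|v|$, yields
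\begin{align*}
\|\wh s_v\|_{P_*}&\lesssim\|s_v\|_2+(\sqrt K+\sqrt\eta)|v|,\\
|\E_*\wh s_v|&\lesssim\sqrt K\,\|s_v\|_2+(K+\eta)|v| .
\end{align*}
Integrate these bounds along the path of Lemma~\ref{lem:true}(d), with $v=\sigma'(t)$. If $\theta_0\in F$ is its other endpoint, then
\[
\|\wh\ell_\theta-\wh\ell_{\theta_0}\|_{P_*}\lesssim\sqrt{K(\theta)}+\sqrt\eta,\qquad|\E_*(\wh\ell_\theta-\wh\ell_{\theta_0})|\lesssim K(\theta)+\eta .
\]
In case (ii), $\theta_0=\theta^*$ and we are done. In case (iii), put $y=\wh\ell_{\theta_0}$. Since $P_{\theta_0}=P_*$, both $\E_*e^y$ and $\E_*e^{-y}$ are at most $1+\eta_*$. The inequalities $y^2\le e^y+e^{-y}-2$ and $\pm y\le e^{\pm y}-1$ give $\E_*y^2\le2\eta_*$ and $|\E_*y|\le\eta_*$.
\end{proof}

\textbf{Step 1: A relative error bound.} The constants in Lemma~\ref{lem:domination} are not small. Division supplies the factor $\eps_m$. Consider cases (ii) and (iii), put $\tau=n\eta^{1-a}$ and $\gamma=1/(2r)$, and assume $\tau\le1$, since otherwise there is nothing to prove. We claim that
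\begin{equation}\label{eq:relative}
|\wh L-L|\le D\,(1+\rho^2)\ \text{ on }\Theta,\qquad\|D\|_{L^2}\lesssim\eps_m+\tau^\gamma ,
\end{equation}
for a random variable $D$. Take $m\ge d+2|\kappa|$ large enough for Lemma~\ref{lem:division} to apply with $\kappa$ and $2\kappa$ in every chart. Fix a chart and write $\wh L-L=\sqrt n\,\G f+n\E_*f$.

For the first term, expand $f\circ g$ by \eqref{eq:taylor} and set $D_j=\sup_u|\G R_j(f\circ g)|$. The term $j=\kappa$ contributes at most $C\rho D_\kappa$, and $\|D_\kappa\|_{L^2}\lesssim\eps_m$ by \eqref{eq:maximal}. For $j\ne\kappa$, apply Lemma~\ref{lem:division} in $L^2(P_*)$ with $\delta=\sqrt\eta$. Writing $\lambda=\lambda_j\le1-1/r$, we obtain
\[
\sqrt n\,u^jD_j\lesssim\rho^\lambda\,n^{(1-\lambda)/2}D_j,\qquad\|n^{(1-\lambda)/2}D_j\|_{L^2}\lesssim\tau^{(1-\lambda)/2}\le\tau^\gamma .
\]

For the second term, expand the scalar function $\E_*f\circ g$ with $2\kappa$ in place of $\kappa$. The term $j=2\kappa$ contributes at most $C\eps_m\rho^2$. By Lemma~\ref{lem:division} with $\delta=\eta$, each other term contributes at most $C\rho^{2\lambda}\tau^{1-\lambda}$, where now $\lambda\le1-1/(2r)$. Summing over the finitely many terms and charts proves \eqref{eq:relative}.

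In case (i), $K\asymp|\theta-\theta^*|^2$. By \eqref{eq:maximal}, applied in each chart, $\sup_\theta|\G\nabla f_\theta|$ has $L^2$ norm $O(\eps_m)$. By \eqref{eq:shift} and $\E_\theta s=0$, we have $|\E_*\nabla f_\theta|\lesssim\eta_1+\eps_m\sqrt{K(\theta)}$. Integrating along the segment from $\theta^*$ gives \eqref{eq:relative} with $\|D\|_{L^2}\lesssim\eps_m+\sqrt n\,\eta_1$.

\textbf{Step 2: The posterior error.} On the event $D\le1/4$, Lemma~\ref{lem:true}(b) and \eqref{eq:relative} give
\begin{equation}\label{eq:envelope}
-2B^2-2\rho^2\ \le\ L,\ \wh L\ \le\ 2B^2-\rho^2/2 .
\end{equation}
Lemma~\ref{lem:compare}, with $H=2B$ and $c=1/2$, gives $\TV(\wh\pi_n,\pi_n)\lesssim DB^2$ on this event. Off the event, $\TV\le1\le4DB^2$. Therefore $\E_*\TV\lesssim\|D\|_{L^2}\|B^2\|_{L^2}\lesssim\|D\|_{L^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Take $\wh\ell_\theta=\ell_\theta+n^{-b}Z\cdot(\theta-\theta^*)$. Then $\eta_1=0$ and $\eps_m=O(n^{-b})$. Also
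\[
\Delta(\theta):=\wh L(\theta)-L(\theta)=n^{1/2-b}\,G\cdot(\theta-\theta^*),
\]
where $G\sim N(0,I_d)$ is independent of $\pi_n$.

Let $v$ be a unit vector with $I(\theta^*)v=0$, so that $v\cdot s(\theta^*,\cdot)=0$ almost surely. Since $e^y-1-y\le y^2\max(1,e^y)$, we have $K\le\|\ell\|_2^2$. Taylor's formula then gives $K(\theta^*+zv+w)\lesssim z^4+|w|^2$ for small $z$ and $w\perp v$. Thus $V(1/n)\gtrsim n^{-d/2+1/4}$. By Lemma~\ref{lem:compare}, the density of $\pi_n$ is at most $Ce^{8B^2}n^{d/2-1/4}$.

Fix $b'\in(b,1/(4d))$. The largest $\pi_n$-mass of a ball of radius $n^{-1/2+b'}$ therefore tends to zero in probability. Let $\theta,\theta'$ be conditionally independent draws from $\pi_n$. They are independent of $G$, so for each fixed $R$,
\[
\Pr\big(|\Delta(\theta)-\Delta(\theta')|\le2R\big)\le\Pr\big(|\theta-\theta'|\le n^{-1/2+b'}\big)+2Rn^{b-b'}\to0 .
\]
Let $S=\{|\log(\wh\pi_n/\pi_n)|\le R\}$. If $\theta,\theta'\in S$, then $|\Delta(\theta)-\Delta(\theta')|\le2R$. Hence $\E_*\pi_n(S)^2\to0$. Finally,
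\[
1-\TV(\wh\pi_n,\pi_n)=\int\min(\wh\pi_n,\pi_n)\le\pi_n(S)+2e^{-R}.
\]
Let $n\to\infty$ and then $R\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

For a small fraction of the observations, we replace the likelihood by the exact likelihood of a noisy summary. This preserves every identity. It also gives enough freedom to solve the linearized identities with an arbitrary right side.

\textbf{Step 1: A noisy summary.} Write $F=F_0\cup F_1$ with disjoint nonempty compact sets. Choose a relatively open $U\subset\Theta$ with $F_1\subset U$ and $\overline U\cap F_0=\emptyset$. Its relative boundary $\partial U$ is compact and disjoint from $F$. Each $\theta\in\partial U$ has an event $E$, depending on $Y$ only, with $P_\theta(E)\ne P_*(E)$. By continuity and compactness, finitely many events $E_1,\dots,E_J$ serve for all of $\partial U$. Put
\[
T_j=\frac{1_{E_j}-P_*(E_j)}{2J},\qquad\mu(\theta)=\E_\theta T,\qquad\Omega=\{\mu\in\R^J:|\mu|_1<1\}.
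\]
The map $\mu:\Theta\to\Omega$ is smooth and vanishes on $F$. Choose $r_0>0$ so small that $|\mu|\ge3r_0$ on $\partial U$ and the shell $\cS=\{r_0\le|\mu|\le2r_0\}$ lies in $\Omega$.

Let $\lambda$ be the uniform law on $[-\frac1{2J},\frac1{2J}]^J$. Use $Z$ as a source of randomness to generate:
\begin{itemize}
\item $\mathsf V\in\{-1,1\}^J$, with probabilities $2^{-J}(1+T\cdot v)$ given $Y$;
\item $\mathsf W$, with $\lambda$-density $1+\mathsf V\cdot w$ given $(Y,\mathsf V)$;
\item $\mathsf I\sim\mathrm{Bernoulli}(\omega)$, independent of $(Y,\mathsf V,\mathsf W)$, where $\omega=n^{-b}$.
\end{itemize}
Under $P_\theta$, the pair $(\mathsf V,\mathsf W)$ has density $(1+\mu\cdot v)(1+v\cdot w)$ with respect to the product of the uniform laws, where $\mu=\mu(\theta)$. This formula defines a law for every $\mu\in\Omega$, and we write $\E_\mu$ for its expectation. The $\lambda$-density of $\mathsf W$ is $q_\mu(w)=1+\mu\cdot w\ge1/2$.

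For a function $\psi_\mu(v,w)$, smooth in $(\mu,w)$, define two kernels on $\Omega^2$:
\[
\cK[\psi](\mu,\mu')=\E_\mu\Big[\frac{q_{\mu'}}{q_\mu}e^{\psi_{\mu'}-\psi_\mu}\Big]-1,\qquad
\cL[\psi](\mu,\mu')=\E_\mu\Big[\frac{q_{\mu'}}{q_\mu}(\psi_{\mu'}-\psi_\mu)\Big].
\]
Then $\cK[0]=0$, and $\cL$ is the derivative of $\cK$ at $0$. Put $k'=k+1$ and $h=\mu'-\mu$. A smooth kernel that vanishes on the diagonal has an expansion
\[
\sum_{1\le|\alpha|\le k'}c_\alpha(\mu')h^\alpha+O(|h|^{k'+1}).
\]
We call the family $(c_\alpha)$ its \emph{jet}.

\begin{lemma}[Solving the linearized identities]\label{lem:linear}
Let $c_\alpha$, $1\le|\alpha|\le k'$, be smooth functions supported in $\cS$. There is a smooth $\psi$, vanishing for $\mu\notin\cS$, such that $\cL[\psi]$ has jet $(c_\alpha)$.
\end{lemma}

\begin{proof}
Let $c$ be the vector of first-order coefficients, and take $\psi_\mu=-c(\mu)\cdot(v-\mu)/(1+v\cdot w)$. The denominator cancels a factor of the density, and $v$ has mean $\mu$ under the remaining factor. So
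\[
\cL[\psi](\mu,\mu')=\big(c(\mu')\cdot h\big)\int\frac{q_{\mu'}}{q_\mu}\,d\lambda .
\]
This has first-order coefficients $c$, and its jet is supported in $\cS$. By linearity, we may now assume $c=0$.

Take $\psi_\mu=A_\mu(w)/(1+v\cdot w)$, and put $y_\mu=w/q_\mu(w)$. Since $q_{\mu'}/q_\mu=1+h\cdot y_\mu=(1-h\cdot y_{\mu'})^{-1}$,
\[
\cL[\psi](\mu,\mu')=\int\frac{A_{\mu'}}{1-h\cdot y_{\mu'}}\,d\lambda-\int A_\mu\,(1+h\cdot y_\mu)\,d\lambda .
\]
The map $w\mapsto y_\mu$ is a diffeomorphism near $0$. Hence the monomials $y_\mu^\alpha$, $|\alpha|\le k'$, are linearly independent in $L^2(\lambda)$, and their Gram matrix has an inverse that is smooth in $\mu$. Let $A_\mu$ be the element of their span with
\[
\int A_\mu\,y_\mu^\alpha\,d\lambda=
\begin{cases}0,&|\alpha|\le1,\\ c_\alpha(\mu)\,\alpha!/|\alpha|!,&2\le|\alpha|\le k'.\end{cases}
\]
It is smooth and vanishes for $\mu\notin\cS$. The second integral in $\cL[\psi]$ is zero. Expanding the first as a geometric series gives the required jet.
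\end{proof}

\textbf{Step 2: Cancelling the defects.} Let $\chi(\mu)$ be smooth, equal to $1$ for $|\mu|\le r_0$ and to $0$ for $|\mu|\ge2r_0$. Fix an integer $R$. We construct $\psi^{(1)},\dots,\psi^{(R)}$, vanishing for $\mu\notin\cS$, such that
\[
\psi^t=t\chi+\sum_{i=1}^Rt^i\psi^{(i)}
\]
makes the jet of $\cK[\psi^t]$ of order $|t|^{R+1}$ in every $C^l$ norm.

Suppose $\psi^{(1)},\dots,\psi^{(i-1)}$ have been chosen. The coefficient of $t^i$ in $\cK[\psi^t]$ is $\cL[\psi^{(i)}]+\mathcal R_i$, where $\mathcal R_i$ is the coefficient of $t^i$ in $\cK[t\chi+\sum_{l<i}t^l\psi^{(l)}]$. The argument of this last kernel is locally constant in $\mu$ outside $\cS$. Since $\cK[0]=0$, the kernel vanishes near $(\mu,\mu)$ for each $\mu\notin\cS$. It also vanishes on the whole diagonal. So $\mathcal R_i$ has a jet supported in $\cS$, and Lemma~\ref{lem:linear} provides $\psi^{(i)}$ that cancels it. After $R$ steps, the jet of $\cK[\psi^t]$ is smooth in $(t,\mu')$, is supported in $\cS$, and has zero Taylor coefficients in $t$ through order $R$. This gives the claim.

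\textbf{Step 3: The surrogate.} Define
\[
\wh\ell^{\,t}_\theta=(1-\mathsf I)\,\ell_\theta+\mathsf I\,\big\{\log q_{\mu(\theta)}(\mathsf W)+1_U(\theta)\,\psi^t_{\mu(\theta)}(\mathsf V,\mathsf W)\big\}.
\]
It is smooth in $\theta$ because $\psi^t_{\mu(\theta)}=0$ near $\partial U$. Each derivative of the term in braces is bounded, uniformly in $|t|\le1$. The surrogate equals $\ell$ when $\mathsf I=0$, so $\|\nabla\wh\ell^{\,t}-s\|_{m,q}^q\lesssim\omega=n^{-b}$.

For $\theta'$ near $\theta$,
\[
\E_\theta\exp(\wh\ell^{\,t}_{\theta'}-\wh\ell^{\,t}_\theta)-1=\omega\,1_U(\theta)\,\cK[\psi^t]\big(\mu(\theta),\mu(\theta')\big).
\]
The derivatives of the left side in $\theta'$ at $\theta'=\theta$ are the functions $\beta_\alpha$. All derivatives of $\cK[\psi^t]$ of order at most $k'$ on the diagonal are combinations of derivatives of its jet. Hence $\eta_k\lesssim|t|^{R+1}$. Fix $b'\in(0,1-b)$, take $t=\pm n^{-b'}$, and choose $R$ with $b'(R+1)\ge M$. Both signs give $\eta_k=O(n^{-M})$.

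\textbf{Step 4: The posterior.} The surrogate $\wh\ell^{\,0}$ satisfies \eqref{eq:twopoint} for all pairs, so it has $\eta_2=\eta_*=0$. Its score error tends to zero. By \eqref{eq:relative}, its sum $\wh L^0$ satisfies \eqref{eq:envelope} with probability tending to one.

Put $S_0=\Theta\setminus\overline U$ and $S_1=\{\theta\in U:|\mu(\theta)|<r_0\}$. These are disjoint neighborhoods of $F_0$ and $F_1$. Since $K$ is Lipschitz, each contains a set of prior mass $\gtrsim n^{-d}$ on which $\rho\le1$. So \eqref{eq:envelope} gives
\[
\log\int_{S_i}e^{\wh L^0}\,d\Pi=O_P(\log n),\qquad i=0,1 .
\]
Let $n_1=\sum_i\mathsf I_i$, so that $n_1/n^{1-b}\to1$ in probability. The difference $\wh L^t-\wh L^0$ equals $0$ on $S_0$ and $tn_1$ on $S_1$. On the rest of $\Theta$ it is $O(|t|n)=o(n)$, while $K$ is bounded away from zero there. The integral of $e^{\wh L^t}$ over that region is therefore exponentially small, with probability tending to one.

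Now $|t|n_1$ is of order $n^{1-b-b'}$, which dominates $\log n$. Thus the approximate posterior gives mass $1-o_P(1)$ to $S_1$ when $t>0$, and to $S_0$ when $t<0$. By the triangle inequality, the expected distances of these two posteriors from $\pi_n$ sum to at least $1-o(1)$. For each $n$, choose the sign with the larger expected distance. \qed

\subsection{Proof of Theorem~\ref{thm:langevin}}

Work on the event $\{D\le1/4,\ B^2\le\log n\}$. Its complement has probability $\lesssim\|D\|_{L^2}+1/\log n$. By Theorem~\ref{thm:upper}, it suffices to show that $\TV(\wh\pi_n^t,\wh\pi_n)\le1/n$ on this event. Since $n\ge2$, constants can be absorbed into powers of $n$. From \eqref{eq:envelope} and $V(1/n)\gtrsim n^{-d}$,
\[
n^{-C}e^{-2\rho^2}\le\wh\pi_n\le n^Ce^{-\rho^2/2}.
\]
The diffusion is reversible for $\wh\pi_n$, with Dirichlet form $\mathcal E(f)=\int|\nabla f|^2\,\wh\pi_n$. Let $f_t=\wh\pi_n^t/\wh\pi_n$. The initial condition gives $f_0\le n^{b_1}$ for some $b_1$, and so $0\le f_t\le n^{b_1}$ for all $t$. Choose $b_2$ such that $S=\{\rho^2\le b_2\log n\}$ satisfies $\wh\pi_n(S^c)\le n^{-2b_1-2}$.

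For $z\in\Theta$, let $O_z$ be the intersection of $\Theta$ with the ball of radius $2/n$ about $z$. Let $\bar f_z$ be the Lebesgue average of $f$ on $O_z$. By Lemma~\ref{lem:true}(d), each $\theta\in S$ is linked to $\theta^*$ by a chain of $O(n)$ points with spacing at most $1/n$ and with $\rho^2\lesssim\log n$. Since $K$ is Lipschitz, $\wh\pi_n\ge n^{-b_3}$ on the corresponding sets $O_z$.

A convex set has Poincar\'e constant at most its squared diameter (Bebendorf, 2003). So $\int_{O_z}(f-\bar f_z)^2\lesssim n^{b_3}\mathcal E(f)$ along the chain. Consecutive sets overlap in volume $\gtrsim n^{-d}$, so the squared difference of consecutive averages is $\lesssim n^{d+b_3}\mathcal E(f)$. Summing along the chain gives $\int_{O_\theta}(f-\bar f_{\theta^*})^2\le n^{b_4}\mathcal E(f)$. Cover $S$ by $O(n^d)$ sets $O_\theta$ with $\theta\in S$, and use $\wh\pi_n\le n^C$. For $0\le f\le n^{b_1}$ we obtain
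\[
\mathrm{Var}_{\wh\pi_n}(f)\le\int(f-\bar f_{\theta^*})^2\,\wh\pi_n\le n^{b_5}\mathcal E(f)+n^{-2}.
\]
Since $\frac d{dt}\mathrm{Var}(f_t)=-2\mathcal E(f_t)$, Gr\"onwall's inequality gives $\mathrm{Var}(f_t)\le n^{2b_1}\exp(-2tn^{-b_5})+n^{-2}$. For $M$ large and $t\ge n^M$, this is at most $2n^{-2}$. Finally, $\TV(\wh\pi_n^t,\wh\pi_n)\le\frac12\mathrm{Var}(f_t)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:features}}

The algorithm is invariant under invertible affine maps of $T$. So assume $\E_*T=0$, $\Sigma=I_J$ and $|T|\le\Lambda$. Put $\mu(\theta)=\E_\theta T$ and $\eps=\|\wh s-s\|_{m,4}$, where $m\ge d+|\kappa|$ for every chart. We may assume that $\eps$ is below a small constant and $N$ is above a large one. No constant below depends on $T$.

\textbf{Step 1: The features capture the likelihood.} Let $\mathcal T$ be the span of $1,T_1,\dots,T_J$, and let $\mathcal P$ be the orthogonal projection onto it in $L^2(P_*)$. The function
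\[
\ell^\circ_\theta=\int_0^1(\theta-\theta^*)\cdot\wh s\big(\theta^*+t(\theta-\theta^*),\cdot\big)\,dt
\]
lies in $\mathcal T$, and $\|\ell^\circ-\ell\|_{m,4}\lesssim\eps$. In a chart, put $\xi^\circ=R_\kappa(\ell^\circ\circ g)$. It also takes values in $\mathcal T$, and $\|\xi-\xi^\circ\|_{C^d(Q;L^2(\bar P))}\lesssim\eps$. The residual $f=\ell-\mathcal P\ell$ satisfies $f\circ g=\Phi\,(\mathrm{Id}-\mathcal P)(\xi-\xi^\circ)$. By \eqref{eq:maximal}, there is a random variable $D_0$ with
\[
\|f_\theta\|_{P_*}\lesssim\eps\sqrt K,\qquad\sqrt n\,|\G f_\theta|\le D_0\rho,\qquad\|D_0\|_{L^2}\lesssim\eps .
\]
We have $\mathcal P\ell=-K+c\cdot T$ with $c=\E_*[\ell T]$, so $|c|^2=\|\ell\|_{P_*}^2-K^2-\|f\|_{P_*}^2$. The function $e^\ell-1-\ell$ is nonnegative and has mean $K$, and $\mu-c=\E_*[(e^\ell-1-\ell)T]$. Taylor's formula gives $|K-\frac12\|\ell\|_{P_*}^2|\le\|\ell\|_3^3$. Therefore
\begin{equation}\label{eq:c}
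|c|\lesssim\sqrt K,\qquad|\mu-c|\le\Lambda K,\qquad\big|K-\tfrac12|c|^2\big|\lesssim K^{3/2}+\eps^2K .
\end{equation}

We also need a lower bound on $|\mu|$. The function $\phi=\Phi\xi^\circ\in\mathcal T$ satisfies $\|\phi-\ell_\theta\|_2\lesssim\eps\sqrt K$. Since $\E_\theta\ell_\theta-\E_*\ell_\theta\ge K$, inequality \eqref{eq:shift} gives $\E_\theta\phi-\E_*\phi\ge K-C\eps K\ge K/2$. But $\phi\in\mathcal T$ implies $\E_\theta\phi-\E_*\phi\le\|\phi\|_{P_*}|\mu|\lesssim\sqrt K\,|\mu|$. Hence
\begin{equation}\label{eq:mu}
|\mu(\theta)|\ge c_0\sqrt{K(\theta)}\quad\text{on }\Theta,\text{ for a constant }c_0>0 .
\end{equation}

\textbf{Step 2: The regression error.} By Assumption~\ref{ass:smooth}, $|\partial^\alpha\mu|\le C_\alpha\Lambda$. The supremum norm of Lagrange interpolation on a simplex depends only on $p$ and $d$. So the interpolation bias is $O(\Lambda M^{-p})$. Each of the $O(M^d)$ nodal averages has mean squared error $O(\Lambda^2M^d/N)$. For $p$ large enough,
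\[
\Big\|\sup_\theta|\wh\mu-\mu|\Big\|_{L^2}\lesssim\Lambda\big(M^{-p}+M^dN^{-1/2}\big)\lesssim\Lambda N^{-1/2+a}.
\]
Computing second moments in the Frobenius norm shows that $\|\wh\Sigma-I_J\|_{\mathrm{op}}$ has $L^2$ norm $O(\Lambda^2/\sqrt n)$. Thus
\[
\zeta=\min\Big\{1,\ n^{-1/2}+\|\wh\Sigma-I_J\|_{\mathrm{op}}+\sqrt n\sup_\theta|\wh\mu-\mu|\Big\}
\]
satisfies $\|\zeta\|_{L^2}\lesssim\Lambda^2(n^{-1/2}+n^{1/2}N^{-1/2+a})$.

\textbf{Step 3: The posterior error.} Put $G=\sqrt n\,\bar T$, $\Gamma=\Lambda+|G|$, $y=\sqrt n\,\wh\mu$ and $y_0=\sqrt n\,c$. The bounded differences inequality and $\E|G|^2\le\Lambda^2$ give $\|\Gamma\|_{L^q}\lesssim\Lambda$ for each $q$. Work on the event
\[
E=\{\zeta\Gamma^5\le1/4,\ D_0\le1\},
\]
on which $\|\wh\Sigma^{-1}-I_J\|_{\mathrm{op}}\le2\zeta\le1/2$. Then $\wt\pi_n\propto\pi e^{\wt L}$, and
\[
\wt L=y^T\wh\Sigma^{-1}G-\tfrac12y^T\wh\Sigma^{-1}y,\qquad L=y_0\cdot G-\rho^2+\sqrt n\,\G f .
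\]
By \eqref{eq:c} and the boundedness of $K$, we have $|y_0|\lesssim\rho$, $|y-y_0|\le\zeta\Gamma(1+\rho^2)$ and $|y|\lesssim\Gamma(1+\rho)$. Replace $\wh\Sigma^{-1}$ by $I_J$, then $y$ by $y_0$, and then $|y_0|^2/2$ by $\rho^2$. This gives
\begin{equation}\label{eq:featurediff}
|\wt L-L|\lesssim D_0\rho+\eps^2\rho^2+\zeta\Gamma^2(1+\rho)^3 .
\end{equation}

We now check the hypotheses of Lemma~\ref{lem:compare}. Let $C_1\ge1$ be a large constant. If $\rho>C_1\Gamma$, then \eqref{eq:mu} gives $|y|\ge c_0\rho-1\ge\max(12|G|,c_0\rho/2)$, and so
\[
\wt L\le\tfrac32|y||G|-\tfrac14|y|^2\le-\tfrac18|y|^2\le-c_0^2\rho^2/32 .
\]
If $\rho\le C_1\Gamma$, the last term of \eqref{eq:featurediff} is $O(1)$ on $E$. Since $D_0\le1$ and $\eps$ is small, Lemma~\ref{lem:true}(b) then gives $\wt L\le CB^2-\rho^2/2$. It also gives $\wt L\ge-CB^2$ on $\{\rho\le1\}$.

So Lemma~\ref{lem:compare} applies with $H$ a constant multiple of $B$. On $E$,
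\[
\TV(\wt\pi_n,\pi_n)\lesssim D_0B+\eps^2B^2+\zeta\Gamma^2B^3 .
\]
Moreover, $\Pr(E^c)\le4\E[\zeta\Gamma^5]+\E D_0$. By H\"older's inequality, $\E\,\TV(\wt\pi_n,\pi_n)\lesssim\eps+\Lambda^5\|\zeta\|_{L^2}$. The bound of Step~2 completes the proof. \qed

\end{document}
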